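# Sharp worst-case limits of genetic risk prediction using spatial autoregressive models with prespecified similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial autoregressive model with adaptive lasso (SARAL) predicts a trait from m single-nucleotide variants (SNVs) by selecting p of K genetic similarity matrices. We determine how far its worst-case accuracy can be improved by better similarities, selection and estimation. We consider additive traits, fixed m, and growing training and testing samples with the same genotype distribution. The similarities may use marginal genotype frequencies but not linkage disequilibrium (LD), and they obey a symmetry in the allele coding. Suppose that m is the order of a Hadamard matrix and p log(Km)/m is sufficiently small. Over populations whose LD matrix has condition number at most κ, the best worst-case correlation under oracle tuning is then of order $\kappa^{-\alpha/\{2(\pi-\alpha)\}}$, where $\cos^2\alpha$ is the fraction of subjects used for testing. For a 75/25 split the order is $\kappa^{-1/4}$, whereas genomic best linear unbiased prediction is consistent. We also find the sharp exponent for the explained genetic variance, and the exact limiting minimax squared error for moderate κ. A single genomic relationship matrix attains these limits. Finally, for κ > 1, consistency in every population is possible if and only if p ≥ m. The populations used for the lower bounds consist of inbred lines.

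**Keywords:** linkage disequilibrium; minimax lower bound; risk prediction; spatial autoregressive model; spectral averaging

## 1 | INTRODUCTION

Sequencing studies measure many correlated variants, and risk prediction methods often summarize them through similarities between subjects. Genomic best linear unbiased prediction (gBLUP) uses a similarity matrix as a covariance.¹ Wen, Shen and Lu proposed using similarity matrices as the weights of a simultaneous autoregressive (SAR) model.² Their method, SARAL, gives each SNV set one coefficient, selects sets by the adaptive lasso, and predicts the testing sample with Goldberger's formula.³

The theory of Wen et al concerns selection and estimation when the SAR model is true. Their simulations instead use additive traits. SARAL predicts well there, but it does not always gain from more data. In the strongest-signal setting of their Table 3, doubling the sample moves its correlation from 0.833 to 0.806, while that of gBLUP rises from 0.637 to 0.704. This raises the question of what the method could achieve with unlimited data, perfect selection and the best possible similarity functions.

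Earlier work addresses neighboring questions. Kelejian and Prucha⁴ and Goulard et al⁵ compare predictors under a correctly specified spatial model. Lee⁶ and Hayes and Levin⁷ show that dense weights can slow or prevent estimation of autoregressive parameters. In genetics, Zhao et al⁸ relate the accuracy of marginal and ridge predictors to the LD spectrum, and Wang and Lin⁹ study how the alignment of effects with LD biases similarity-based heritability estimates. Risk bounds are also available for spectral filters of a given kernel, including boosting¹⁰ and the general filters of Kim et al.¹¹ For a given kernel, the factor (κ−1)/(κ+1) that appears below goes back to Kantorovich.¹² None of these results excludes a better nonlinear similarity, or a better combination of many similarities.

In this paper, we prove lower bounds for every collection of similarities that does not use LD information and satisfies a coding symmetry. The bounds hold simultaneously for all values of the selected coefficients, so they cover every fitting procedure. They require m to be a Hadamard order and the number of selected similarities to be small relative to m/log(Km). In that regime, one linear similarity matches them. To our knowledge, these are the first minimax results over the choice of similarity for SAR prediction. Section 2 gives the setting and results, Section 3 evaluates the bounds, and Section 4 discusses their scope. The proofs are in Appendix A.

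## 2 | METHODS

### 2.1 | The spatial autoregressive predictor

Let P be a genotype distribution on $\{0,1,2\}^m$ with rational probabilities, under which every SNV has positive variance. Write z(g) for the vector of standardized genotypes and $R=E_P(zz^T)$ for the LD matrix. The outcomes are

$$Y_i=\mu_0+f(G_i)+\epsilon_i,\qquad f(g)=z(g)^T\beta,\qquad E_Pf^2=1,$$

where the errors are independent and identically distributed with mean zero and finite variance σ². Let $\mathcal P(m,\kappa)$ be the class of pairs (P,f) for which R has condition number at most κ.

Of N subjects, $n'=\tau N$ are used for testing and $n=N-n'$ for training, where $\tau\in(0,1)$ is rational. The genotypes are fixed, and both samples have empirical genotype distribution P. Limits are taken as N grows through the values for which this is possible, with m, P and f fixed.

A *dictionary* is a list of symmetric functions $s_1(g,g'),\dots,s_K(g,g')$. They may depend on the marginal genotype frequencies of the SNVs, but not otherwise on P or the data. They need not be positive definite, and they may use overlapping SNV sets. We require one symmetry of every dictionary.

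**Condition (S).** When every SNV equals 0 or 2 with probability 1/2 each, and $x,x'\in\{-1,1\}^m$, we have $s_k(\mathbf 1-x,\mathbf 1-x')=s_k(\mathbf 1+x,\mathbf 1+x')$, and $s_k(\mathbf 1+x,\mathbf 1+x)$ does not depend on x.

This holds whenever the similarity ignores which of two equally frequent alleles is counted. Examples are the weighted Euclidean distance of Wen et al, identity by state, Gaussian kernels, and linear or polynomial kernels in z.

Let $S_k$ be the N×N matrix with off-diagonal entries $s_k(G_i,G_j)$ and zero diagonal. Put $V=I-\sum_k\gamma_kS_k$ and $\Sigma=V^{-2}$. The predictor with intercept μ is

$$\hat Y=\mu\mathbf 1+\Sigma^{n'n}(\Sigma^{nn})^{-1}(Y_n-\mu\mathbf 1),\tag{1}$$

where $Y_n$ is the vector of training outcomes. Let $\Gamma_p$ contain all (γ,μ) for which V is invertible and at most p of the $\gamma_k$ are nonzero, where $1\le p\le K$.

We use two measures on the testing sample:

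- r is the Pearson correlation between $\hat Y_i$ and $f(G_i)$, taken to be zero for constant predictions.
- e is the average of $\{\hat Y_i-\mu_0-f(G_i)\}^2$, so that 1−e is the explained fraction of genetic variance.

With a fixed positive variance ratio, gBLUP is ridge regression on z with a fixed penalty. It therefore has $r\to1$ and $e\to0$ throughout $\mathcal P(m,\kappa)$.

### 2.2 | Limits on selection and tuning

**2.2.1 | The prediction filter.** The behavior of (1) is governed by

$$h(t)=\frac{(1-\tau)\,t(2-t)}{1-\tau+\tau(1-t)^2},\qquad 1-h(t)=\frac{(1-t)^2}{1-\tau+\tau(1-t)^2}.\tag{2}$$

**Lemma 1.** *Let w be a symmetric function, and let $W=(w(G_i,G_j))$, including its diagonal. Define the self-adjoint operator T on $L^2(P)$ by $(Tu)(g)=N\sum_{g'}w(g,g')u(g')P(g')$. Let y(g) be the mean of $Y_i-\mu$ over training subjects with genotype g. If V is an invertible multiple of I−W, then $\hat Y-\mu=h(T)y$.*

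Only the component of y on which T equals one is reproduced without bias. The difficulty is to show that no choice of similarities brings T close to the identity on the trait in every population.

**2.2.2 | Asymptotic properties.** Define

$$\alpha=\arccos\sqrt\tau,\qquad \eta=\tan\alpha=\sqrt{(1-\tau)/\tau},$$

$$\chi(a)=\alpha-a(\pi-\alpha),\qquad D(a)=3+i(1+a)\mathrm e^{i\alpha}\sin\alpha.$$

The two exponents $0<a_1<a_2<1$ are determined by

$$a_1=\frac{\alpha}{\pi-\alpha},\qquad \chi(a_2)+\arg D(a_2)=0.\tag{3}$$

We also put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad e_0=\left\{\frac{(\kappa-1)^2}{(\kappa+1)^2-4\tau\kappa}\right\}^2.$$

We call $m\ge2$ a Hadamard order if there are m orthogonal vectors in $\{-1,1\}^m$. Every power of two is one. The constants $c_\tau,C_\tau>0$ depend only on τ.

**Theorem 1.** *Fix τ, κ > 1 and δ > 0. There is $c=c(\tau,\kappa,\delta)>0$ with the following property. Let m be a Hadamard order, and take any dictionary and any p with $p\log(Km)\le cm$. For each statement below, there is $(P,f)\in\mathcal P(m,\kappa)$ for which it holds with probability tending to one, simultaneously for all $(\gamma,\mu)\in\Gamma_p$.*

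a. *Correlation: $r\le C_\tau\kappa^{-a_1/2}$.*

b. *Explained variance: $1-e\le2\tau^{-2}\kappa^{-a_2}$.*

c. *Exact error: $e\ge e_0-\delta$, provided that*

$$(\kappa-1)^2/\kappa\le\eta^2+\rho^2.\tag{4}$$

There is no restriction on the size or sign of the coefficients, and K may be exponentially large in m/p. Part (a) shows that shifting the predictions or multiplying them by a positive constant cannot remove the loss. All three parts are matched by one similarity.

**Theorem 2.** *Take K = 1 and $s_1(g,g')=z(g)^Tz(g')$. Let m be arbitrary, $(P,f)\in\mathcal P(m,\kappa)$ and δ > 0. For each statement below there is a constant θ, which may depend on (P,f), such that it holds with probability tending to one when $\gamma_1=\theta/N$ and μ is the training mean.*

a. *$r\ge c_\tau\kappa^{-a_1/2}$.*

b. *$1-e\ge c_\tau\kappa^{-a_2}$.*

c. *$e\le e_0+\delta$.*

Thus both exponents are sharp. Under (4), the minimax large-sample error with oracle tuning tends to $e_0$ as m grows through Hadamard orders with $p\log(Km)=o(m)$. The next result gives the exact number of coefficients needed to remove the error.

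**Theorem 3.** *Fix τ, κ > 1 and a Hadamard order m.*

a. *If p < m, then for every dictionary, of any finite size, there are $(P,f)\in\mathcal P(m,\kappa)$ and $c>0$ such that $\inf_{\Gamma_p}e\ge c$ with probability tending to one.*

b. *Take p = K = m and $s_k(g,g')=z_k(g)z_k(g')$. Then $\inf_{\Gamma_p}e\to0$ in probability for every $(P,f)\in\mathcal P(m,\kappa)$.*

A loss also remains when subjects are predicted separately.

**Corollary 1.** *Fix κ > 1, M ≥ 2 and δ > 0. Apply (1) with n′ = 1 and a training sample with empirical distribution P, and define e by averaging over a testing genotype drawn from P. Restrict γ by $\|\sum_k\gamma_kS_k^{nn}\|\le M$. Under the conditions of Theorem 1 on m, p and K, now with $c=c(\kappa,M,\delta)$, every dictionary has a pair $(P,f)\in\mathcal P(m,\kappa)$ for which $\inf e\ge\rho^4-\delta$ with probability tending to one. The similarity of Theorem 2 attains $\rho^4+\delta$ for every pair in the class.*

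## 3 | NUMERICAL ILLUSTRATION

Table 1 evaluates (3) and (4). Its middle row is the split used in the simulations of Wen et al.

**TABLE 1.** Sharp worst-case orders for three testing fractions (decimal exponents are rounded)

| τ | Correlation | Explained genetic variance | Condition (4) holds for |
|---|---|---|---|
| 1/10 | $\kappa^{-0.330}$ | $\kappa^{-0.874}$ | κ ≤ 11.6 |
| 1/4 | $\kappa^{-1/4}$ | $\kappa^{-0.691}$ | κ ≤ 5.2 |
| 1/2 | $\kappa^{-1/6}$ | $\kappa^{-0.466}$ | κ ≤ 2.8 |

The loss does not require extreme LD. A single pair of SNVs with correlation 2/3 already forces the condition number to be at least 5. For κ = 5 and τ = 1/4, we have $e_0=(16/31)^2\approx0.266$. In the worst case, more than a quarter of the genetic variance therefore remains unexplained however many subjects are recruited.

## 4 | DISCUSSION

SARAL reduces dimension by assigning one autoregressive coefficient to many variants. In our setting, this reduction is incompatible with consistency over all additive traits. In the regime of Theorem 1, new penalties, new frequency weights and larger dictionaries cannot improve the worst-case exponents.

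These are worst-case, large-sample results. They do not contradict the advantage of SARAL over gBLUP in small samples with many noise genes, and they do not explain any particular simulated value. Theorems 2 and 3(b) use oracle coefficients, and we do not claim that penalized likelihood finds them. We treat genotypes as fixed, as the SAR likelihood does. Section A.8 extends the squared-error lower bounds of Theorems 1 and 3 to independently sampled genotypes and bounded intercepts.

Our hard populations are inbred, and the sharp exponents under random mating remain open. Similarities that use LD lie outside the lower bounds, and they offer a remedy. For $w(g,g')=z(g)^TR^{-1}z(g')/N$, the operator T is the identity on additive functions, which is where the filter (2) has no bias.

## APPENDIX A | PROOFS

Matrix norms are operator norms, and complex powers use the principal branch.

### A.1 | Resolvent form and the exponents

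Write $h_1=h$ and $h_2=1-(1-h)^2$. Since $-\eta^2<h\le1$ and $1+\eta^2=1/\tau$, the range of $h_j$ has length $\tau^{-j}$. Both functions have a simple zero at 0, are positive on (0,2), are negative on (2,∞), and have a negative limit at infinity.

Let $\zeta=1-i\eta=\tau^{-1/2}\mathrm e^{-i\alpha}$. For $\operatorname{Im}\xi<0$, put $\Delta_t(\xi)=(\xi-t)^{-1}-\xi^{-1}$. Then

$$h_1(t)=\frac\eta\tau\operatorname{Im}\Delta_t(\zeta),\qquad h_2(t)=\frac{\eta}{2\tau^2}\{3\operatorname{Im}\Delta_t(\zeta)-\eta\operatorname{Re}\Delta_t'(\zeta)\}.\tag{5}$$

To check this, set $Q=(\zeta-t)^{-1}$. We have $\tau(1-h)=1-\eta\operatorname{Im}Q$ and $2(\eta\operatorname{Im}Q)^2=\eta\operatorname{Im}Q-\eta^2\operatorname{Re}Q^2$. Expand $(1-h)^2$ and subtract the values at t = 0.

For $a\in[0,1]$ we have $\operatorname{Re}D\ge1$, $\operatorname{Im}D>0$ and $|D'/D|\le1<\pi-\alpha$. Hence $\chi+\arg D$ is strictly decreasing, and it is positive at $a_1$. It is negative at 1, because $\arg D(1)=\arg(2+\mathrm e^{2i\alpha})\le\sin2\alpha<\pi-2\alpha$. So $a_2$ exists and is unique.

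For $0<a<1$, Euler's beta integral gives

$$\int_0^\infty\Delta_t(\xi)t^{-a-1}dt=\frac{\pi}{\sin\pi a}(-\xi)^{-1-a}.$$

At ξ = ζ this is a negative multiple of $\mathrm e^{i\chi(a)}$, and its logarithmic derivative is $-(1+a)/\zeta$. Also $\eta/\zeta=\mathrm e^{i\alpha}\sin\alpha$. By (5), the corresponding integrals of $h_1$ and $h_2$ are multiples of $\sin\chi(a)$ and $\operatorname{Im}\{D(a)\mathrm e^{i\chi(a)}\}$. Therefore

$$\int_0^\infty h_j(t)t^{-a_j-1}dt=0,\qquad j=1,2.\tag{6}$$

### A.2 | Proof of Lemma 1 and the hard populations

The precision matrix is $V^2$. Hence $\hat Y-\mu$ is the unique completion of $Y_n-\mu$ to a vector whose image under $(I-W)^2$ vanishes on the testing subjects. Try a completion u that is a function of genotype. The completed vector has genotype means $(1-\tau)y+\tau u$, and W acts on it by applying T to these means. The equation becomes

$$u=(2T-T^2)\{(1-\tau)y+\tau u\},\tag{7}$$

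which is solved by $u=h(T)y$. ∎

Now let $x_1,\dots,x_m\in\{-1,1\}^m$ be orthogonal. For rational $\lambda\in[1,\kappa]^m$, put $\Lambda=\sum_l\lambda_l$ and $L=\operatorname{diag}(\lambda)$. Let $P_\lambda$ give probability $\lambda_l/(2\Lambda)$ to each of the genotypes $\mathbf 1\pm x_l$. We identify the genotype $\mathbf 1+x$ with x.

Every SNV equals 0 or 2 with probability 1/2, so the dictionary does not depend on λ. The LD matrix is $\sum_l\lambda_lx_lx_l^T/\Lambda$, with eigenvalues $m\lambda_l/\Lambda$. Its condition number is thus at most κ. The odd functions on the support are exactly the centered additive functions. We identify them isometrically with $\mathbb R^m$ by $u\mapsto(\sqrt{\lambda_l/\Lambda}\,u(x_l))_l$.

By (S), the number $d=1+\sum_k\gamma_ks_k(x,x)$ does not depend on x, and

$$V=dI-\Big(\sum_k\gamma_ks_k(G_i,G_j)\Big)_{i,j}.$$

The last matrix has repeated rows, so invertibility of V forces $d\ne0$. Lemma 1 applies with $w=\sum_k\gamma_ks_k/d$. By (S) again, T preserves odd functions and even functions. On odd functions its matrix is

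$$T_{\lambda,A}=L^{1/2}AL^{1/2},\qquad A=\frac{N}{2\Lambda d}\sum_k\gamma_kA_k,$$

where $(A_k)_{ll'}=s_k(x_l,x_{l'})-s_k(x_l,-x_{l'})$. The matrices $A_k$ are symmetric and do not depend on λ. Let $\mathcal A$ be the set of linear combinations of at most p of them. Then $A\in\mathcal A$, and $\mathcal A$ is closed under scaling.

The odd part $y_o$ of y does not depend on (γ,μ), and $y_o\to f$ in probability. The odd part of $\hat Y$ is $u=h(T_{\lambda,A})y_o$. Orthogonality of odd and even functions gives

$$\operatorname{Cov}(\hat Y,f)=f^Tu,\qquad \operatorname{Var}(\hat Y)\ge\|u\|^2,\qquad e\ge\|f-u\|^2.\tag{8}$$

Since h is bounded, the following holds uniformly over $\Gamma_p$, the second step being the Cauchy–Schwarz inequality:

$$e+o_P(1)\ \ge\ 1-f^Th_2(T_{\lambda,A})f\ \ge\ \{1-f^Th(T_{\lambda,A})f\}^2.\tag{9}$$

### A.3 | Averaging over genotype frequencies

We average a diagonal resolvent entry over one frequency at a time. This idea comes from the Wegner estimate and spectral averaging for random operators.¹³˒¹⁴ Here the averaging laws are chosen to give sharp bounds.

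**Lemma 2.** *Let (φ,B) be $(h_1,\tau^{-1}\kappa^{-a_1})$, or $(h_2,\tau^{-2}\kappa^{-a_2})$, or, under (4), $(h,1-\sqrt{e_0})$. There is a law ν on [1,κ] such that, if the $\lambda_l$ are independent with law ν, then $E\operatorname{tr}\varphi(T_{\lambda,A})\le mB$ for every real symmetric A.*

*Proof.* Fix l and all coordinates of λ other than $\lambda_l$, and write $T=T_{\lambda,A}$. We have

$$(\xi-T)^{-1}=L^{-1/2}(\xi L^{-1}-A)^{-1}L^{-1/2}.\tag{10}$$

The Schur complement formula gives, for every $\lambda_l>0$,

$$[(\xi-T)^{-1}]_{ll}=\frac1{\xi-\lambda_lZ(\xi)},\qquad Z(\xi)=A_{ll}+v^T(\xi L_{-l}^{-1}-A_{-l})^{-1}v.$$

Here the subscript −l deletes row and column l, and v is column l of A without its diagonal entry. On the lower half-plane, Z is holomorphic and $\operatorname{Im}Z\ge0$, strictly so if $v\ne0$. It does not depend on $\lambda_l$. If Z vanishes anywhere, row l of T is zero and $\varphi(T)_{ll}=0\le B$. We may therefore assume that Z has no zeros.

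*The first two cases.* Let $a=a_j$, and first take $\lambda_l=1/X$ with $X\sim\mathrm{Beta}(a,1-a)$. Expanding in moments and continuing analytically gives $E(1-sX)^{-1}=(1-s)^{-a}$ for $s\notin[1,\infty)$. Since $\xi/Z\notin[0,\infty)$,

$$\Phi(\xi):=E\left\{\frac1{\xi-\lambda_lZ}-\frac1\xi\right\}=-\frac1\xi\left(1-\frac\xi Z\right)^{-a}=-\xi^{-1-a}\omega(\xi)^{-a},$$

where $\omega=1/\xi-1/Z$ maps the lower half-plane into the open upper half-plane. Put $\vartheta=\pi-\arg\omega(\zeta)\in(0,\pi)$. Then

$$\Phi(\zeta)=-|\Phi(\zeta)|\,\mathrm e^{i\{\chi(a)+a\vartheta\}}.$$

For j = 1 we have χ(a) = 0, so (5) gives $Eh_1(T)_{ll}\le0$.

For j = 2, the Schwarz–Pick lemma gives $\eta|\omega'(\zeta)|\le\operatorname{Im}\omega(\zeta)$, that is, $\eta|\omega'/\omega|\le\sin\vartheta$. Also $\Phi'/\Phi=-(1+a)/\xi-a\omega'/\omega$. Evaluating at ζ and using (3),

$$3\operatorname{Im}\Phi-\eta\operatorname{Re}\Phi'=\operatorname{Im}(D\Phi)+a\eta\operatorname{Re}(\Phi\omega'/\omega)\le|\Phi|\{a\sin\vartheta-|D|\sin(a\vartheta)\}\le0.$$

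The last step uses $|D|\ge1$ and the concavity of the sine on [0,π]. Resolvents are locally uniformly bounded, so differentiation commutes with expectation. By (5), $Eh_2(T)_{ll}\le0$.

Now let ν be the law of $\min(1/X,\kappa)$. The density of X has an increasing ratio to that of Beta(a,1), so $\Pr(X<1/\kappa)\le\kappa^{-a}$. Truncation therefore changes $Eh_j(T)_{ll}$ by at most $\tau^{-j}\kappa^{-a_j}$.

*The third case.* Let ν have mass κ/(κ+1) at 1 and mass 1/(κ+1) at κ. By (5), $Eh(T)_{ll}$ is a bounded harmonic function of the value Z(ζ) in the upper half-plane, continuous up to the real axis. Its boundary value at θ is $\int h(\theta\lambda)d\nu(\lambda)$. By the maximum principle, it suffices to bound this by $h(2/(\kappa+1))=1-\sqrt{e_0}$.

Now h(t) is an increasing affine function of $1/\{\eta^2+(1-t)^2\}$. Write $\theta=2/(\kappa+1)+s$, and put

$$q_0=\eta^2+\rho^2,\qquad q_1=\eta^2+(\rho-s)^2,\qquad q_2=\eta^2+(\rho+\kappa s)^2.$$

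Direct expansion gives

$$\frac{\kappa+1}{q_0}-\frac\kappa{q_1}-\frac1{q_2}=\frac{\kappa(\kappa+1)s^2\{q_0+(s-2\rho)(\kappa s+2\rho)\}}{q_0q_1q_2}.$$

The minimum of $(s-2\rho)(\kappa s+2\rho)$ is $-(\kappa-1)^2/\kappa$. The expression is therefore nonnegative under (4), as required.

In each case, average over the remaining coordinates and sum over l. ∎

### A.4 | Uniformity over the coefficients

The set $\mathcal A$ is unbounded, so we cover it in the metric

$$\operatorname{dist}(A,A')=\|(A+iI)^{-1}-(A'+iI)^{-1}\|.$$

**Lemma 3.**

a. *For real symmetric A, A′ and $\lambda,\lambda'\in[1,\kappa]^m$,*
$$\|(\zeta-T_{\lambda,A})^{-1}-(\zeta-T_{\lambda',A'})^{-1}\|\le C\{\operatorname{dist}(A,A')+\|\lambda-\lambda'\|_\infty\},$$
*where C depends only on τ and κ. The same holds with $h_1(T)$ or $h_2(T)$ in place of the resolvent.*

b. *For $p\le m$ and $0<\delta\le1$, the set $\mathcal A$ has a δ-net of size at most $(500Km^4/\delta)^p$.*

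*Proof.* (a) Put $H=\zeta L^{-1}$. The imaginary part of H−A is $-\eta L^{-1}$, so $\|(H-A)^{-1}\|\le\kappa/\eta$. It follows that

$$(H-A)^{-1}(A+iI)=-I+(H-A)^{-1}(H+iI)$$

is bounded uniformly in A, as is its transpose. The dependence on A now follows from (10) and

$$(H-A)^{-1}-(H-A')^{-1}=(H-A)^{-1}(A+iI)\{(A'+iI)^{-1}-(A+iI)^{-1}\}(A'+iI)(H-A')^{-1}.$$

The dependence on λ follows from (10) and the resolvent identity in H. Finally, use (5) for $h_1$, and $h_2=2h-h^2$.

(b) We use Warren's theorem in the following form: $M\ge p$ polynomials of degree at most d in p real variables realize at most $(8\mathrm e\,dM/p)^p$ sign vectors in $\{-,0,+\}^M$.¹⁵˒¹⁶

The set $\mathcal A$ is a union of at most $K^p$ subspaces, each linearly parametrized by $\mathbb R^p$. On one of them, consider the $2m^2$ real and imaginary parts of the entries of $(A+iI)^{-1}=(A-iI)(A^2+I)^{-1}$. They lie in [−1,1]. Each is a ratio of polynomials of degree at most 2m, with positive denominator $\det(A^2+I)$.

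Compare each with every multiple of δ/(2m) in [−1,1]. This uses between $2m^2$ and $10m^3/\delta$ polynomials, so there are at most $(500m^4/\delta)^p$ outcomes. Two matrices with the same outcome are within distance $\sqrt{2m^2}\,\delta/(2m)\le\delta$. Keep one matrix for each outcome. ∎

**Lemma 4.** *Let (φ,B) be as in Lemma 2 and $0<\delta\le1$. If $p\log(Km)\le cm$ for a sufficiently small $c=c(\tau,\kappa,\delta)$, there are a rational $\lambda\in[1,\kappa]^m$ and a unit vector f such that*

$$f^T\varphi(T_{\lambda,A})f\le B+\delta\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Draw λ as in Lemma 2 and, independently, f uniformly from $\{\pm m^{-1/2}\}^m$. Fix A.

Changing one $\lambda_l$ changes T, and hence its resolvent, by a matrix of rank at most two. It changes φ(T) by a matrix of rank at most eight and bounded norm, so the trace changes by at most $C_\tau$. McDiarmid's inequality bounds the probability of an upward deviation t by $\exp\{-2t^2/(mC_\tau^2)\}$.¹⁷

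For a fixed matrix F with $\|F\|\le C_\tau$ and $0<t\le1$, the Hanson–Wright inequality gives $\Pr(|f^TFf-m^{-1}\operatorname{tr}F|>t)\le2\exp(-c_\tau t^2m)$.¹⁸ Combining these bounds with Lemma 2,

$$\Pr\{f^T\varphi(T_{\lambda,A})f>B+\delta/3\}\le3\exp(-c_\tau\delta^2m).$$

Take a union bound over a net of radius δ/(3C), with C ≥ 1 as in Lemma 3(a). For small c we have p ≤ m, and the total probability is below one by Lemma 3(b). So some (λ,f) satisfies the bound $B+2\delta/3$ on all of $\mathcal A$. By Lemma 3(a), a nearby rational λ satisfies the bound B+δ. ∎

### A.5 | Proof of Theorem 1

Parts (b) and (c) follow from (9) and the second and third cases of Lemma 4, applied with sufficiently small slack.

For part (a), we first show that for all real t and all $s\ge1$,

$$(s+\eta^2)h(t)\le h(st)+2\eta^2h(t/2)+C_\tau s^2h(t)^2.\tag{11}$$

There are three ranges of t.

- Suppose $|t|\le1$. The bound $|h(x)-2(1-\tau)x|\le C_\tau x^2$ holds for all real x. The linear terms in (11) cancel, and the remainder is $O(s^2t^2)$. This suffices because $|h(t)|\ge c_\tau|t|$ here.
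- Suppose t lies in $J=\{t>1:h(t/2)>3/4\}$, which is a neighborhood of 2. Then $h(st)+2\eta^2h(t/2)\ge\eta^2/2$, while $(s+\eta^2)h(t)\le\eta^2/2+(s+\eta^2)^2h(t)^2/(2\eta^2)$.
- For all other t, $|h(t)|\ge c_\tau$, and the terms of (11) other than the last are O(s).

Choose (λ,f) from the first case of Lemma 4 with small slack, and put $B'=2\tau^{-1}\kappa^{-a_1}$. Recall that $\mathcal A$ is closed under scaling. Hence, with probability tending to one,

$$y_o^Th(sT_{\lambda,A})y_o\le B'\qquad\text{for all }s>0,\ A\in\mathcal A.$$

Let $u=h(T_{\lambda,A})y_o$ and $b=y_o^Tu$. If b > 0, the spectral theorem and (11) give

$$sb\le(1+2\eta^2)B'+C_\tau s^2\|u\|^2$$

for $s\ge1$. This also holds for $0<s<1$, since $b\le B'$. Taking $s=b/(2C_\tau\|u\|^2)$ gives $b\le C'_\tau\sqrt{B'}\,\|u\|$, a bound that is trivial when $b\le0$. Therefore

$$f^Tu\le\{C_\tau'\sqrt{B'}+\|f-y_o\|\}\|u\|,$$

and (8) proves part (a). ∎

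### A.6 | Proof of Theorem 2

Let $w(g,g')=z(g)^T\Theta z(g')/N$ for a fixed diagonal matrix Θ. On additive functions, T acts on coefficients by $\beta\mapsto\Theta R\beta$. Suppose that I−T is invertible. Then I−W and its inverse are bounded uniformly in N. Deleting the diagonal of W changes it, and hence the matrix in (1), by O(1/N) in norm. By Lemma 1,

$$\hat Y\to\mu_0+h(T)f\quad\text{in }L^2(P),\text{ in probability}.\tag{12}$$

After rescaling θ, take $\Theta=\theta I/\lambda_{\min}(R)$. The spectral theorem gives a probability measure ν on [1,κ] such that $e\to1-b_2(\theta)$ and, when v(θ) > 0, $r\to b_1(\theta)/\sqrt{v(\theta)}$. Here

$$b_j(\theta)=\int h_j(\theta\lambda)d\nu(\lambda),\qquad v(\theta)=\int h(\theta\lambda)^2d\nu(\lambda).$$

Only finitely many θ make I−T singular, and we avoid them by continuity.

For part (c), take θ = 2/(κ+1). Then $|1-\theta\lambda|\le\rho$, so $0\le1-h(\theta\lambda)\le\sqrt{e_0}$ by (2).

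For the other parts, fix j, write $a=a_j$, and set

$$k(t)=t^a\int_0^th_j(s)s^{-a-1}ds.$$

By (6) and the signs of $h_j$, k is positive on (0,∞). It is asymptotic to $h_j'(0)t/(1-a)$ at zero and tends to $-h_j(\infty)/a>0$ at infinity. Thus k(t) lies between two positive constant multiples of min(t,1). Define

$$U(\theta)=\int_0^\theta b_j(s)s^{-a-1}ds=\theta^{-a}\int k(\theta\lambda)d\nu(\lambda)>0.$$

Then $U(1)\ge c_\tau$. Also $U(1/\kappa)\le C_\tau\kappa^ab_j(1/\kappa)$, because $k\le C_\tau h_j$ on (0,1]. Integrating U′ over [1/κ,1] gives

$$c_\tau\le U(1)\le C_\tau\kappa^a\max_{1/\kappa\le\theta\le1}b_j(\theta).$$

With j = 2, this proves part (b).

Now take j = 1, and let $r_*$ be the supremum of $b_1/\sqrt v$ over θ > 0 with v(θ) > 0. Since $h^2\le C_\tau k$ on (0,∞), we have $v\le C_\tau\theta^aU$. Hence

$$(\sqrt U)'\le C_\tau r_*\theta^{-1-a/2}.$$

At θ = 1/κ we have $0<v\le b_1$, so $b_1(1/\kappa)\le r_*^2$. Integration yields $c_\tau\le\sqrt{U(1)}\le C_\tau r_*\kappa^{a/2}$, which proves part (a). ∎

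### A.7 | Proof of Theorem 3

(a) Constants in this part may depend on m, K, τ and κ. On $\Omega=(1,\kappa)^m\times(1,2)^m$, define

$$\Psi(\lambda,v)=\inf_{A\in\mathcal A}\|v+i\eta(\zeta-T_{\lambda,A})^{-1}v\|.$$

This function is continuous by Lemma 3(a). Since $|1+i\eta/(\zeta-t)|^2=\tau\{1-h(t)\}$,

$$\Psi^2=\tau\inf_{A\in\mathcal A}v^T\{I-h(T_{\lambda,A})\}v.$$

If Ψ is positive somewhere, it is positive at a point with rational λ. Then (9), with $f=v/\|v\|$, finishes the proof.

Suppose instead that Ψ vanishes on Ω, and take a δ-net from Lemma 3(b). For each (λ,v), some A in the net makes $v'=-i\eta(\zeta-T_{\lambda,A})^{-1}v$ satisfy $\|v'-v\|\le C\delta$. The identity $T_{\lambda,A}v'=v'-i\eta(v'-v)$ then gives $\|T_{\lambda,A}v'-v\|\le C\delta$.

Taking $x=L^{1/2}\operatorname{Re}v'$, we see that $(L^{1/2}v,L^{-1/2}v)$ lies within Cδ of the graph $\{(x,Ax):x\in\mathbb R^m\}$. This graph is an m-dimensional subspace of $\mathbb R^{2m}$.

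The map $(\lambda,v)\mapsto(L^{1/2}v,L^{-1/2}v)$ is a diffeomorphism from Ω onto a bounded open set. We have covered that set by $O(\delta^{-p})$ neighborhoods of m-dimensional subspaces, each meeting it in volume $O(\delta^m)$. Since p < m, letting δ → 0 shows that it has volume zero, a contradiction.

(b) Choose β′ arbitrarily close to β with every entry of Rβ′ nonzero, and put $f'=z^T\beta'$. Set $\Theta_{kk}=\beta_k'/(R\beta')_k$. Then $Tf'=f'$, so $h(T)f'=f'$ and

$$\|f-h(T)f\|\le\|f-f'\|/\tau.$$

Multiply Θ by a factor arbitrarily close to one that makes I−T invertible, and apply (12). ∎

### A.8 | Single subjects and random genotypes

*Proof of Corollary 1.* Put $w=\sum_k\gamma_ks_k$, and define T as in Lemma 1 with n in place of N. Every genotype class has size proportional to n, so the norm restriction forces $w=O(1/n)$ on the support, uniformly in γ. It also gives $\|T\|\le M+o(1)$.

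For a testing subject 0 with genotype g, we have $(V^2)_{00}=1+O(1/n)$ and

$$-(V^2)_{0j}=2w(g,G_j)-\sum_{l\ne0,j}w(g,G_l)w(G_l,G_j).$$

Thus $\hat Y-\mu=\{2T-T^2+O(1/n)\}y$. On $P_\lambda$, the exact linear map preserves parity, so the intercept affects only the even part. As in (9),

$$e\ge\{f^T(I-T_{\lambda,A})^2f\}^2-o_P(1)$$

for some $A\in\mathcal A$.

Given δ′ > 0, choose an auxiliary τ so small that (4) holds and $|h(t)-(2t-t^2)|\le\delta'$ for $|t|\le M+1$. Since $\sqrt{e_0}\ge\rho^2$, the third case of Lemma 4 gives (λ,f) with $f^T(I-T_{\lambda,A})^2f\ge\rho^2-2\delta'$ for all the relevant A. This proves the lower bound.

The choice used for Theorem 2(c) has $\|T\|<2$ and $\|(I-T)^2f\|^2\le\rho^4$. After an arbitrarily small change to ensure invertibility, it proves the upper bound. ∎

*Random genotypes.* Suppose that the genotypes are drawn independently from $P_\lambda$, the dictionary uses the population marginals, and μ is restricted to a bounded set. Let $\tau_g$ be the testing fraction within genotype g, and let $T_N$ be the operator for the pooled empirical distribution.

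By symmetry, the centered prediction u is a function of genotype. It satisfies (7) with $T_N$ and $\tau_g$ in place of T and τ. Equivalently,

$$u=h(T_N)y',\qquad y'=y+\frac{\tau_g-\tau}{1-\tau}(u-y).$$

Since h is bounded and $\tau_g\to\tau$, we have $y'-y=o_P(1)$ uniformly in (γ,μ). Lemma 3(a), applied after rescaling to the frequencies of all 2m support points, gives $h(T_N)-h(T)=o_P(1)$ uniformly in γ. Hence (9) still holds, and so do Theorems 1(b), 1(c) and 3(a).
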